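\documentclass[oneside]{amsart}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hr}{hr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\COR}{\mathsf{COR}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2\rangle}

\begin{document}

\title{Lifts over homogeneous convex cones of small rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Homogeneous cone; conic lift; spectrahedral representation; correlation polytope}
\subjclass[2020]{90C25; 52A20; 68Q17}

\begin{abstract}
We study which convex sets are projections of slices of homogeneous convex cones of a given rank, with no restriction on the dimensions of the cones. Every convex polygon is shown to arise from a cone of rank three, and every smooth positively curved convex body to be a limit of sets arising from cones of one fixed rank. In contrast, no fixed rank suffices for polygons if the cones must be selfdual. We then show that the correlation polytope on $d$ variables requires homogeneous convex cones of rank $2^{\Omega(d^{4/11})}$. This extends the Lee--Raghavendra--Steurer theorem from the order of a positive semidefinite cone to the barrier parameter of an arbitrary homogeneous convex cone.
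\end{abstract}

\maketitle

\section{Introduction}

An open convex cone containing no line is homogeneous if any of its points can be carried to any other by a linear automorphism of the cone. It is symmetric if it is also selfdual. Two facts determine the place of these cones in optimization. G\"uler and Tun\c{c}el \cite{GT} proved that the least parameter of a self-concordant barrier for a homogeneous convex cone is its rank, so the rank governs the standard iteration bounds of interior-point methods. On the other hand, each homogeneous convex cone is a slice of a positive definite cone \cite{Chua03,Ishi}, whose order may be much larger than the rank. Homogeneous convex cones therefore model the same sets as positive definite cones do. This paper asks how much smaller a barrier parameter they can achieve in doing so.

A convex set has a \emph{lift} over a cone $\K$ if it is an affine image of the intersection of the closure $\bar\K$ with an affine subspace \cite{GPT}. We call the least rank of a homogeneous convex cone over which a set $\mathsf C$ has a lift the \emph{homogeneous rank} of $\mathsf C$, and write $\hr(\mathsf C)$. The dimension of the cone is finite but otherwise unrestricted.

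For positive semidefinite cones, the order needed to lift an $m$-gon tends to infinity with $m$ \cite{GPT}, and it is at least $(2m)^{1/4}$ for generic $m$-gons \cite{GRT}. Our first main result, Theorem~\ref{thm:polygon}, is that \emph{every convex polygon has homogeneous rank three}. Thus the sets of homogeneous rank three are dense among planar convex bodies. We show that symmetric cones cannot lift all polygons at any fixed rank, even with second-order cones of arbitrary dimensions. Chua \cite{Chua25} recently distinguished the symmetric cones among homogeneous ones by their Carath\'eodory numbers; the two classes are now seen to differ without bound in modelling power as well. In every dimension, we also approximate each smooth positively curved convex body at a rank that does not depend on the accuracy.

These results show that no lower bound on the order of semidefinite lifts implies, by itself, a growing lower bound on the homogeneous rank. This applies to the bound $2^{\Omega(d^{2/13})}$ of Lee, Raghavendra and Steurer \cite{LRS} for the correlation polytope
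\[
\COR(d):=\conv\{xx^\top \mid x\in\{0,1\}^d\},
\]
and to the exponential bounds for semidefinite formulations in the recent preprints \cite{KL,BI}. One may instead view a homogeneous convex cone of rank $r$ as a hyperbolicity cone of degree at most $2^{r-1}$ \cite[Proposition~4.5]{GIL24}. But $\COR(d)$ has a lift over an orthant of degree $2^d$, so this route gives at best $r\ge d+1$. Chains of faces, as used in \cite{GPT,Sau}, give one plus the dimension of the polytope. As far as we know, no superpolynomial lower bound on the homogeneous rank was available.

Our second main result, Theorem~\ref{thm:cor}, is that
\[
\hr(\COR(d))\ \ge\ 2^{\Omega(d^{4/11})}.
\]
Similar bounds follow for the cut and travelling salesman polytopes. So none of these polytopes has a homogeneous conic formulation with polynomial barrier parameter, however many variables it uses. The proof follows the scheme of \cite{LRS}, which tests a factorization against Grigoriev's pseudo-density \cite{Gri} and reduces degrees by random restriction. The new ingredient is a spectral property of Ishi's matrix representation. It lets $r$ fixed vectors do the work of the trace, which removes all dependence on the order of the matrices.

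\subsection{Organization}

Section~\ref{sec:rep} recalls Ishi's representation and the correspondence between lifts and factorizations. Section~\ref{sec:bounded} constructs the lifts of bounded rank and compares them with lifts over symmetric cones. Section~\ref{sec:eig} proves the spectral property, and Section~\ref{sec:app} applies it to the correlation, cut and travelling salesman polytopes.

\subsection{Notations and conventions}

Our notation follows \cite{Chua25}. The space of real symmetric matrices of order $n$ is $\mathbb S^n$, with trace inner product $\ip{\cdot}{\cdot}$, cones $\mathbb S^n_{++}$ and $\mathbb S^n_+$ of positive definite and semidefinite matrices, and semidefinite order $\preceq$. Homogeneous convex cones $\K$ are open in their linear spans, and $\bar\K^*$ is the closed dual cone within that span. We write $\proj_\V$ for the orthogonal projection onto $\V$, $\lVert\cdot\rVert$ for the Euclidean norm, $\otimes$ for the Kronecker product, $e_k$ for the standard unit vectors, and $t_+$ for $\max\{t,0\}$. Expectations $\E$ are taken over uniform distributions.

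\section{Spectrahedral representations and lifts}\label{sec:rep}

\subsection{Ishi spectrahedral representations}

Let $n=n_1+\dots+n_r$. Let $\V\subseteq\mathbb S^n$ consist of the block matrices $X$ with $X_{ij}\in\V_{ij}$ for $i\le j$, where $\V_{ii}=\R I_{n_i}$ and the $\V_{ij}\subseteq\R^{n_i\times n_j}$ are linear subspaces such that
\begin{enumerate}[label={[V\arabic*]}]
\item $AB\in\V_{ik}$ for $A\in\V_{ij}$, $B\in\V_{jk}$ and $i<j<k$;
\item $A^\top B\in\V_{jk}$ for $A\in\V_{ij}$, $B\in\V_{ik}$ and $i<j<k$;
\item $A^\top A\in\R I_{n_j}$ for $A\in\V_{ij}$ and $i<j$.
\end{enumerate}
We call $\mathbb S^n_{++}\cap\V$ an \emph{Ishi spectrahedral representation}. Its closure is $\mathbb S^n_+\cap\V$ and its dual cone is $\proj_\V\mathbb S^n_+$.

\begin{theorem}[\cite{Ishi}; see {\cite[\S\S2--3]{Chua25}} and \cite{GIL25}]\label{thm:ishi}
Up to linear isomorphism, the homogeneous convex cones of rank $r$ are exactly the Ishi spectrahedral representations with $r$ diagonal blocks. For such a cone $\K$, the interior of $\bar\K^*$ is homogeneous of rank $r$, each nonzero face of $\bar\K$ has a homogeneous relative interior of rank at most $r$, and each chain of nonzero faces of $\bar\K$ has at most $r$ members.
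\end{theorem}

\subsection{Lifts and factorizations}

We use the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT} in the following form.

\begin{proposition}\label{prop:fact}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that a polytope $\mathsf P$ of positive dimension has a lift over a homogeneous (respectively, symmetric) cone of rank $r$. Then there is a homogeneous (respectively, symmetric) cone $\K$ of rank at most $r$, with elements $X_v\in\bar\K$ and $Y_f\in\bar\K^*$, such that $f(v)=\ip{X_v}{Y_f}$ for every $v\in\mathsf P$ and every affine function $f$ that is nonnegative on $\mathsf P$.
\item Suppose that finitely many points $v_i$ and affine functions $f_j$ satisfy $f_j(v_i)=\ip{X_i}{Y_j}$ with $X_i\in\bar\K$ and $Y_j\in\bar\K^*$, and that $\mathsf Q=\{v\mid f_j(v)\ge0\ \forall j\}$ is bounded. Then some set $\mathsf C$ with $\conv\{v_i\}\subseteq\mathsf C\subseteq\mathsf Q$ has a lift over $\K$.
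\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $\mathsf P=\pi(\bar\K\cap\mathsf L)$. Replace $\bar\K$ by its smallest face containing $\bar\K\cap\mathsf L$, and restrict $\mathsf L$ to the span of this face. This is allowed by Theorem~\ref{thm:ishi} and because faces of symmetric cones are symmetric \cite{FK}. Now $\mathsf L$ meets $\K$, so conic duality gives, for each affine $f$, some $Y\in\bar\K^*$ with
\[
f(\pi X)=\min_{\mathsf P}f+\ip XY\qquad(X\in\mathsf L).
\]
Apply this to $g$ and $1-g$, where $g$ is affine with $g(\mathsf P)=[0,1]$, and add. Thus the constant $1$ is also represented on $\mathsf L$ by an element of $\bar\K^*$, which absorbs the term $\min_{\mathsf P}f\ge0$. Take $X_v$ to be any preimage of $v$ in $\bar\K\cap\mathsf L$.

(ii) As $\mathsf Q$ is bounded and nonempty, the affine map $v\mapsto(f_j(v))_j$ is injective. Let $\mathsf L$ be the set of $X$ for which $(\ip X{Y_j})_j$ lies in its image, and let $\pi X$ be the corresponding $v$. Take $\mathsf C=\pi(\bar\K\cap\mathsf L)$.
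\end{proof}

We also need to normalize factorizations. Results of this kind are due to Bri\"et, Dadush and Pokutta \cite{BDP} for positive semidefinite cones, and to Brown, Pashkovich and Tun\c{c}el \cite{BPT} for homogeneous ones.

\begin{proposition}\label{prop:norm}
Let $\K$ be homogeneous of rank $r$, let $M>0$, and let finitely many $X_i\in\bar\K$ and $Y_j\in\bar\K^*$ satisfy $\ip{X_i}{Y_j}\le M$. Then some $E\in\K$ satisfies $rE-X_i\in\bar\K$ and $\ip E{Y_j}\le M$ for all $i$ and $j$.
\end{proposition}

\begin{proof}
By \cite{GT}, $\K$ has an $r$-logarithmically homogeneous self-concordant barrier $F$. For $E\in\K$ and $X\in\bar\K$, we have $-F'(E)[E]=r$, the local norm of $X$ at $E$ is at most $-F'(E)[X]$, and the local unit ball about $E$ lies in $\bar\K$; see \cite[Chapter~2]{NN}.

Add to the $X_i$ a point of $\K$ small enough to obey the bound $M$, and let $E$ minimize $F$ on their convex hull. Then $\ip E{Y_j}\le M$. Optimality gives $-F'(E)[X_i]\le r$, and hence $E-X_i/r\in\bar\K$.
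\end{proof}

\section{Lifts of bounded rank}\label{sec:bounded}

\subsection{Convex polygons}

For $m\ge2$, consider the space
\[
\V(m):=\left\{
\begin{pmatrix}
x_1I_{m^2}&u\otimes I_m&b\\
u^\top\otimes I_m&x_2I_m&a\\
b^\top&a^\top&x_3
\end{pmatrix}
\ \middle|\ x\in\R^3,\ u,a\in\R^m,\ b\in\R^{m^2}\right\}.
\]
Properties [V1] and [V2] hold because the last column is unrestricted, and [V3] holds because $(u\otimes I_m)^\top(u\otimes I_m)=\lVert u\rVert^2I_m$. So the positive definite matrices in $\V(m)$ form a homogeneous convex cone $\K(m)$ of rank $3$. As $\dim\V_{13}$ exceeds both $\dim\V_{12}$ and $\dim\V_{23}$, the criterion in \cite[\S4]{Chua25} shows that its closure and its dual cone both have Carath\'eodory numbers less than the rank.

The slack of a vertex of a polygon in an edge inequality is a double sum of products of edge lengths and changes of slope. We shall take the square root of this sum term by term in a tensor product, as the It\^o isometry does for double stochastic integrals.

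\begin{theorem}\label{thm:polygon}
Every convex polygon with $m+1$ vertices has a lift over $\K(m)$, and its homogeneous rank is exactly $3$.
\end{theorem}

\begin{proof}
Regard the vertices $v_0,\dots,v_m$ as generators of a cone in $\R^3$, and the edges as linear forms. By Proposition~\ref{prop:fact}(ii), it suffices to factorize the matrix of values of these forms on the generators. We may rescale the forms and the generators by positive numbers.

Let $\alpha$ and $\beta$ be the forms of the two edges through $v_0$, and let $\gamma$ be a form with $\gamma(v_0)=1$. In the coordinates $(\alpha+\beta,\alpha,\gamma)$ we have $v_0=(0,0,1)$ and, after rescaling and relabelling,
\[
v_i=(1,t_i,\varphi(t_i)),\qquad 0=t_1<\dots<t_m=1.
\]
Here $\varphi$ is convex and agrees on each $[t_j,t_{j+1}]$ with an affine function $\ell_j$. The forms $\alpha$ and $\beta$ vanish at $v_0$ and take the values $t_i$ and $1-t_i$ at $v_i$. For $1\le j<m$, the form of the edge $v_jv_{j+1}$ takes the value $1$ at $v_0$ and, at $v_i$, the value
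\begin{equation}\label{eq:slack}
\varphi(t_i)-\ell_j(t_i)=\sum_{k=2}^{j}p_k(t_k-t_i)_++\sum_{k=j+1}^{m-1}p_k(t_i-t_k)_+,
\end{equation}
where $p_k>0$ is the jump of $\varphi'$ at $t_k$.

Put $u_i=\sum_{l<i}\sqrt{t_{l+1}-t_l}\,e_l\in\R^m$, so that $\lVert u_i-u_k\rVert^2=|t_i-t_k|$, and put
\[
a_j=\sum_{k=j+1}^{m-1}\sqrt{p_k}\,e_k,\qquad
c_j=\sum_{k=2}^{j}\sqrt{p_k}\,u_k\otimes e_k,\qquad
b_i=-\sum_{k=2}^{m-1}\sqrt{p_k}\,u_{\min\{i,k\}}\otimes e_k.
\]
Then $c_j+u_i\otimes a_j+b_i$ equals
\[
\sum_{k=2}^{j}\sqrt{p_k}\,(u_k-u_{\min\{i,k\}})\otimes e_k
+\sum_{k=j+1}^{m-1}\sqrt{p_k}\,(u_i-u_{\min\{i,k\}})\otimes e_k.
\]
The summands are orthogonal, so the squared norm of this vector is \eqref{eq:slack}.

Assign to the vertices the block rows
\[
T_0=\begin{pmatrix}O&O&e_1\otimes e_1\end{pmatrix},\qquad
T_i=\begin{pmatrix}I_{m^2}&u_i\otimes I_m&b_i\end{pmatrix}\quad(1\le i\le m).
\]
Assign to $\alpha$, $\beta$ and the edge $v_jv_{j+1}$, respectively, the columns
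\[
U=\begin{pmatrix}-u_1\otimes e_1\\e_1\\0\end{pmatrix},\qquad
\begin{pmatrix}-u_m\otimes e_1\\e_1\\0\end{pmatrix},\qquad
\begin{pmatrix}c_j\\a_j\\1\end{pmatrix}.
\]
In all cases, including $i=0$, the value of the form at $v_i$ is $\lVert T_iU\rVert^2$. Each $T_i^\top T_i$ is a positive semidefinite matrix in $\V(m)$. Hence
\[
\lVert T_iU\rVert^2=\ip{T_i^\top T_i}{\proj_{\V(m)}(UU^\top)}
\]
is the required factorization.

Conversely, consider any factorization as in Proposition~\ref{prop:fact}(i). Some edge contains $v_0$ but not $v_1$, and another contains $v_0$ and $v_1$ but not $v_2$. So the smallest faces containing $X_{v_0}$, $X_{v_0}+X_{v_1}$ and $X_{v_0}+X_{v_1}+X_{v_2}$ form a chain of three distinct nonzero faces, and the rank is at least $3$.
\end{proof}

\subsection{Smooth convex bodies}

Helton and Nie \cite{HN} obtained semidefinite lifts of positively curved convex semialgebraic sets by writing Taylor remainders as sums of squares. With homogeneous convex cones, the number of squares does not affect the rank. This lets us approximate bodies that are not semialgebraic.

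We first note that a smooth positive function $g(s,t)$, defined near the origin of $\R^p\times\R^p$, can be written near the origin as
\begin{equation}\label{eq:hilbert}
g(s,t)=\lVert a(s)+b(t)\rVert^2
\end{equation}
for some maps $a$ and $b$ into a real Hilbert space. Indeed, fix a smooth function $\chi$ that is supported in $(-\pi,\pi)^{2p}$ and equals $1$ near the origin. As $\eta\to0$, the function $\chi(s,t)\,(g(\eta s,\eta t)-g(0,0))$ tends to zero with all its derivatives. So does the sum of the moduli of its Fourier coefficients. Hence, near the origin,
\[
g(s,t)=c_0+\sum_{k\ge1}c_k\bigl(1+\cos(\xi_k^\top s+\zeta_k^\top t+\theta_k)\bigr)
\]
with summable coefficients $c_k\ge0$. Now \eqref{eq:hilbert} follows from $2+2\cos(x+y)=|e^{\mathrm ix}+e^{-\mathrm iy}|^2$.

\begin{theorem}\label{thm:smooth}
Let $\mathsf C\subset\R^d$, $d\ge2$, be a convex body with $C^\infty$ boundary of positive Gaussian curvature. There is an $r$ such that $\mathsf C$ is a limit, in the Hausdorff distance, of sets of homogeneous rank at most $r$.
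\end{theorem}

\begin{proof}
Let $\mathsf M$ be the boundary, with outer unit normal $\nu$, and let $S(s,t)=\nu(t)^\top(t-s)$ on $\mathsf M\times\mathsf M$. We claim that near each point, $S$ is a finite sum of terms
\begin{equation}\label{eq:term}
(\alpha(s)-\beta(t))^2g(s,t)
\end{equation}
with $g$ smooth and positive. Off the diagonal, take $\alpha=1$, $\beta=0$ and $g=S$. In a chart about a diagonal point $(s_0,s_0)$, Taylor's formula gives $S(s,t)=(s-t)^\top G(s,t)(s-t)$ with $G$ smooth, and $G(s_0,s_0)$ is positive definite by the curvature assumption. Choose a basis of $\mathbb S^{d-1}$ consisting of matrices $l_kl_k^\top$. After a congruence, we may assume that their sum is $G(s_0,s_0)$. Then $G=\sum_kg_k\,l_kl_k^\top$ with $g_k$ smooth and $g_k(s_0,s_0)=1$, which proves the claim.

By compactness, $\mathsf M$ can be partitioned into finitely many pieces so that, on the product of any two pieces, $S$ is a finite sum of terms \eqref{eq:term} with $g$ of the form \eqref{eq:hilbert}. Extend each term by zero outside its product of pieces, and let $N$ be the total number of terms.

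Now restrict $s$ and $t$ to a finite subset of $\mathsf M$. The vectors $a(s)$ and $b(t)$ of a term may then be taken in some $\R^h$, and the term is $\lVert T(s)U(t)\rVert^2$ with
\[
T=\begin{pmatrix}\alpha I_h&I_h&\alpha a&a\end{pmatrix},\qquad
U^\top=\begin{pmatrix}b^\top&-\beta b^\top&1&-\beta\end{pmatrix},
\]
where $T$ and $U$ are zero outside their respective pieces. The matrix $T^\top T$ lies in the space with block sizes $(h,h,1,1)$, $\V_{12}=\R I_h$, and all other off-diagonal blocks unrestricted. This space satisfies [V1]--[V3].

So the restriction of $S$ factorizes over a direct sum of $N$ cones of rank $4$, which is homogeneous of rank $4N$. By Proposition~\ref{prop:fact}(ii), a set of homogeneous rank at most $4N$ lies between the inscribed and circumscribed polytopes determined by any sufficiently dense finite subset of $\mathsf M$. Both polytopes tend to $\mathsf C$ as the subset becomes dense.
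\end{proof}

\subsection{Comparison with symmetric cones}

Symmetric cones of bounded rank may have second-order cones of arbitrary dimensions as components. The semidefinite lower bounds for polygons therefore do not show that Theorem~\ref{thm:polygon} needs cones that are not selfdual. We now prove that it does.

\begin{proposition}\label{prop:sym}
For each $r$ and all sufficiently large $m$, the polygon $\conv\{(i,i^2)\mid i=0,\dots,m\}$ has no lift over a symmetric cone of rank at most $r$.
\end{proposition}

\begin{proof}
Suppose that it has such a lift. Implied constants below depend only on $r$. For $0\le j<m$, let $f_j$ be the affine function with $f_j(\tau,\tau^2)=(\tau-j)(\tau-j-1)$. Its values at the vertices lie in $[0,m^2]$.

By Proposition~\ref{prop:fact}(i) and the classification of symmetric cones \cite{FK}, these values factorize over the product of $p\le r$ second-order cones and a cone $\K_0$ from a finite list depending only on $r$. Thus
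\[
f_j(i,i^2)=\ip{X_i}{Y_j}+\sum_{l=1}^p\bigl(t_{il}s_{jl}+u_{il}^\top v_{jl}\bigr),
\]
where $X_i\in\bar\K_0$, $Y_j\in\bar\K_0^*$, $\lVert u_{il}\rVert\le t_{il}$ and $\lVert v_{jl}\rVert\le s_{jl}$. Apply Proposition~\ref{prop:norm} to each second-order cone and move $E$ to $(1,0)$ by an automorphism. We may then assume that $t_{il}\le2$ and $s_{jl}\le m^2$.

Let $\mathbb W$ be the span of the vectors $v_j=(v_{jl})_l$, and let $z_i$ be the orthogonal projection of $(u_{il})_l$ onto $\mathbb W$. For $w\in\R^p$ with positive entries, let $A(w)$ be the positive definite operator on $\mathbb W$ with quadratic form $(y_l)_l\mapsto\sum_lw_l\lVert y_l\rVert^2$. Put
\[
Q(w,z):=z^\top A(w)^{-1}z=\max_{y\in\mathbb W,\ y^\top A(w)y\le1}(z^\top y)^2.
\]
The Cauchy--Schwarz inequality gives $Q(w,z_i)\le\sum_lt_{il}^2/w_l$.

Let $\delta=m^{-3}$, and cover $[m^{-6},m^6]^p$ by $O((\log m)^p)$ boxes $\prod_l[\mu_l/2,\mu_l]$. On such a box, the operator $H=I-A(\mu)^{-1/2}A(w)A(\mu)^{-1/2}$ is affine in $w$ and satisfies $0\preceq H\preceq I/2$. Truncating the series $(I-H)^{-1}=\sum_kH^k$ therefore gives a polynomial $Q_\mu(w,z)$ of degree $O(\log m)$ with $(1-\delta)Q\le Q_\mu\le Q$ on the box.

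Let $\mathsf S$ be the set of $\tau\in\R$ for which some $X\in\bar\K_0$, $t\in[0,2]^p$ and $z\in\mathbb W$ satisfy
\begin{align}
f_j(\tau,\tau^2)&=\ip X{Y_j}+\sum_lt_ls_{jl}+z^\top v_j&&\text{for all }j,\label{eq:lin}\\
Q_\mu(w,z)&\le\sum_lt_l^2/w_l&&\text{for all }w\text{ in each box}.\label{eq:quad}
\end{align}
Then $0,\dots,m\in\mathsf S$. Given such $X$, $t$ and $z$, the choice $w_l=(t_l+\delta)/(s_{jl}+\delta)$ in \eqref{eq:quad} yields
\[
|z^\top v_j|\le\Bigl(Q(w,z)\sum_lw_ls_{jl}^2\Bigr)^{1/2}
\le\frac{\sum_l(t_l+\delta)(s_{jl}+\delta)}{\sqrt{1-\delta}}
=\sum_lt_ls_{jl}+O(1/m).
\]
So $f_j(\tau,\tau^2)\ge-O(1/m)$ on $\mathsf S$. For large $m$ this excludes every $\tau=j+\frac12$, and $\mathsf S$ has more than $m$ connected components.

On the other hand, the $v_j$ span $\mathbb W$, so \eqref{eq:lin} determines $z$ as an affine function of $(\tau,\tau^2,X,t)$ and imposes only $O(1)$ independent affine equations on these. After clearing denominators, $\mathsf S$ is defined by a quantified formula in $O(1)$ real variables, with $(\log m)^{O(1)}$ polynomials of degree $O(\log m)$. For a fixed number of variables, quantifier elimination increases the number and degrees of the polynomials at most polynomially \cite[Theorem~14.16]{BPR}. So $\mathsf S$ has $(\log m)^{O(1)}$ components, which is a contradiction for large $m$.
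\end{proof}

\section{Eigenvectors in Ishi spectrahedral representations}\label{sec:eig}

Throughout this section, $\mathbb S^n_{++}\cap\V$ is an Ishi spectrahedral representation of rank $r$. For $G\in\V$, let $G_{[i]}$ be the leading principal submatrix formed by the first $i$ block rows and columns. Let $w_i$ be the last standard unit vector of $\R^{n_1+\dots+n_i}$.

A unit eigenvector of a general matrix of order $n$ may be orthogonal to any $n-1$ prescribed vectors. We shall show that, for matrices in $\V$, the $r$ vectors $w_i$ always detect a negative eigenvalue, with a loss that is only linear in $r$.

Suppose that $X\in\V$ has $X_{11}=xI_{n_1}$ with $x>0$. By [V2] and [V3], the blocks $X_{jk}-X_{1j}^\top X_{1k}/x$ of the Schur complement of $X_{11}$ lie in $\V_{jk}$. Repeating this elimination shows that
\begin{enumerate}[label={[S]}]
\item if $X\in\V$ and $X_{[i-1]}$ is positive definite, then the Schur complement of $X_{[i-1]}$ in $X_{[i]}$ is a multiple of $I_{n_i}$.
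\end{enumerate}

\begin{proposition}\label{prop:overlap}
Let $0<\epsilon\le1$, and let $G\in\V$ satisfy $-I\preceq G\preceq I$ and $\lambda_{\min}(G)\le-\epsilon$. Then, for some $i$, the least eigenvalue of $G_{[i]}$ is at most $-\epsilon/2$, and the orthogonal projection of $w_i$ onto its eigenspace has squared norm at least $\epsilon/(5r)$.
\end{proposition}

\begin{proof}
The least eigenvalues $\lambda_i$ of the $G_{[i]}$ are nonincreasing in $i$. If $\lambda_1\le-\epsilon/2$, take $i=1$, since $G_{[1]}$ is a multiple of the identity. Otherwise the sequence falls from above $-\epsilon/2$ to at most $-\epsilon$. So some $i\ge2$ has $\lambda_i\le-\epsilon/2$ and $\gamma:=\lambda_{i-1}-\lambda_i\ge\epsilon/(2r)$. Write
\[
G_{[i]}-\lambda_iI=\begin{pmatrix}M&B\\B^\top&\mu I_{n_i}\end{pmatrix},
\qquad M\succeq\gamma I,\quad\mu\le2.
\]
This matrix is singular, and hence so is the Schur complement $\mu I_{n_i}-B^\top M^{-1}B$. By [S], the Schur complement is zero.

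Let $w$ be the last standard unit vector of $\R^{n_i}$. Then $v=(-M^{-1}Bw,\,w)$ is an eigenvector of $G_{[i]}$ for $\lambda_i$, with $v^\top w_i=1$ and
\[
\lVert v\rVert^2\le1+\gamma^{-1}w^\top B^\top M^{-1}Bw=1+\mu/\gamma\le5r/\epsilon.\qedhere
\]
\end{proof}

We can now produce vectors that witness a negative eigenvalue and depend on $G$ as polynomials of low degree. Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$, and define
\begin{equation}\label{eq:ui}
u_i(G):=C_k\bigl((1-\tfrac\epsilon4)I-G_{[i]}\bigr)w_i\qquad(1\le i\le r),
\end{equation}
padded with zeros to a vector in $\R^n$.

\begin{proposition}\label{prop:cheb}
Let $0<\epsilon\le1$, and let $G\in\V$ satisfy $-I\preceq G\preceq I$. Then
\[
\sum_{i=1}^ru_i(G)^\top\bigl(G+\tfrac\epsilon4I\bigr)u_i(G)
\]
is at most $2r$. If $\lambda_{\min}(G)\le-\epsilon$, it is at most $2r-\epsilon^2\exp(k\sqrt\epsilon)/(80r)$.
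\end{proposition}

\begin{proof}
The $i$-th summand is a weighted average of
\[
\psi(\lambda)=(\lambda+\tfrac\epsilon4)\,C_k(1-\tfrac\epsilon4-\lambda)^2
\]
over the eigenvalues of $G_{[i]}$. The weights are the squared norms of the projections of $w_i$ onto the eigenspaces. We have $\psi\le2$ on $[-\epsilon/4,1]$ and $\psi\le0$ to the left of this interval, which gives the first bound. For $\lambda\le-\epsilon/2$,
\[
C_k(1-\tfrac\epsilon4-\lambda)\ge C_k(1+\tfrac\epsilon4)\ge\tfrac12\bigl(1+\sqrt{\epsilon/2}\bigr)^k\ge\tfrac12\exp(k\sqrt\epsilon/2),
\]
so that $\psi(\lambda)\le-\epsilon\exp(k\sqrt\epsilon)/16$. Proposition~\ref{prop:overlap} gives the second bound.
\end{proof}

\section{Applications to correlation, cut and travelling salesman polytopes}\label{sec:app}

\subsection{Grigoriev's pseudo-density}

Let $m\ge3$ be odd. For $z\in\{0,1\}^m$, write $|z|=\sum_az_a$ and
\[
f(z)=\bigl(|z|-\tfrac m2\bigr)^2-\tfrac14,\qquad
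D(z)=2^m\binom m{|z|}^{-1}\prod_{\substack{0\le a\le m\\a\ne|z|}}\frac{m/2-a}{|z|-a}.
\]
Then $0\le f\le m^2/4$ and $\E f\le m/4$. By Lagrange interpolation, $\E[D(z)\phi(|z|)]=\phi(m/2)$ for every polynomial $\phi$ of degree at most $m$. In particular,
\[
\E[Df]=-\tfrac14,\qquad
\E\Bigl[D(z)\prod_{a\in\mathsf S}z_a\Bigr]=\binom{m/2}{|\mathsf S|}\Big/\binom m{|\mathsf S|}.
\]
Grigoriev \cite{Gri} proved that the functional with these moments satisfies
\begin{equation}\label{eq:grig}
\E[Dg^2]\ge0\quad\text{for all polynomials }g\text{ of degree less than }m/2;
\end{equation}
see also \cite[\S5]{LRS}. Finally, $\prod_{a=0}^m|m/2-a|=(m!!)^2/2^{m+1}$ and $\bigl|m/2-|z|\bigr|\ge\frac12$ give
\[
|D(z)|\le\frac{(m!!)^2}{m!}=\prod_{j=1}^{(m-1)/2}\frac{2j+1}{2j}\le\prod_{j=1}^{(m-1)/2}\sqrt{\frac{2j+1}{2j-1}}=\sqrt m.
\]

\subsection{A lower bound on the homogeneous rank}

\begin{theorem}\label{thm:cor}
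There is a constant $c>0$ such that, for all sufficiently large $d$, every homogeneous convex cone over which $\COR(d)$ has a lift has rank at least $2^{cd^{4/11}}$.
\end{theorem}

\begin{proof}
Let $m$ be a large odd integer, and put
\[
\epsilon=\tfrac14m^{-3/2},\qquad k=\lceil4m^{7/4}\rceil,\qquad q=510k.
\]
We shall show that $\hr(\COR(mq))>2^m$. The theorem follows, because $mq=O(m^{11/4})$ and $\COR(d)$ projects onto $\COR(mq)$ whenever $d\ge mq$.

Regard $x\in\{0,1\}^{mq}$ as an $m$-by-$q$ array. For $y\in\{1,\dots,q\}^m$, let $\mathsf J_y=\{(a,y_a)\mid1\le a\le m\}$, and let $x_y\in\{0,1\}^m$ be the restriction of $x$ to $\mathsf J_y$. For each $y$, the quantity $f(x_y)$ is an affine function of $xx^\top$ that is nonnegative on $\COR(mq)$.

Suppose that $\hr(\COR(mq))\le2^m$. Apply Proposition~\ref{prop:fact}(i), and take an Ishi spectrahedral representation $\K=\mathbb S^n_{++}\cap\V$ of the interior of the resulting \emph{dual} cone. It has rank $r\le2^m$, and
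\[
f(x_y)=\ip{A_y}{B_x}\qquad\text{with }A_y\in\bar\K,\ B_x\in\bar\K^*.
\]
Proposition~\ref{prop:norm} gives $E\in\K$ with $A_y\preceq rE$ and $\ip E{B_x}\le m^2/4$. Apply an automorphism of $\K$ to $E$ and the $A_y$, and its inverse adjoint to the $B_x$, so that $\E_yA_y+E/m=I$. Then
\begin{equation}\label{eq:normal}
\E_yA_y\preceq I,\qquad A_y\preceq rmI,\qquad\ip I{B_x}\le\tfrac12m^2,\qquad\E_x\ip I{B_x}\le\tfrac12m.
\end{equation}

\emph{Step 1: a matrix polynomial with negative eigenvalues.} Define
\[
G(x)=m^{-1/2}\,\E_y[D(x_y)A_y]\in\V.
\]
It has degree at most $m$ in $x$, and $-I\preceq G(x)\preceq I$. Since $x_y$ is uniformly distributed for each $y$, we have $\E_x\ip{G(x)}{B_x}=-1/(4\sqrt m)$.

Let $\rho$ be the probability that $\lambda_{\min}(G(x))\le-\epsilon$. The inequality $\ip{G(x)}{B_x}\ge\lambda_{\min}(G(x))\ip I{B_x}$ and \eqref{eq:normal} give
\[
\frac1{4\sqrt m}\le\frac{\epsilon m}2+\frac{\rho m^2}2,
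\]
and hence $\rho\ge\epsilon/m$.

\emph{Step 2: a witness of low degree.} Write $u_i=u_i(G(x))$, as in \eqref{eq:ui}. Since $k\sqrt\epsilon\ge2m$ and $r\le2^m$, Proposition~\ref{prop:cheb} gives, for large $m$,
\[
\sum_{i=1}^r\E_x\bigl[u_i^\top(G+\tfrac\epsilon4I)u_i\bigr]\le2r-\frac{\epsilon^3\exp(2m)}{80rm}<0.
\]
So one summand is negative. Rescaling the corresponding $u_i$ gives a map $u:\{0,1\}^{mq}\to\R^n$ of degree at most $km$ with
\begin{equation}\label{eq:witness}
\E_x\lVert u\rVert^2=1,\qquad\E_x[u^\top Gu]<-\epsilon/4.
\end{equation}

\emph{Step 3: random restriction.} This step is the degree reduction of \cite{LRS}. Expand $u=\sum_{|\mathsf S|\le km}\hat u(\mathsf S)\chi_{\mathsf S}$ in the characters of the cube. For each $y$, write $u=u_y^-+u_y^+$, where $u_y^-$ collects the terms with $|\mathsf S\cap\mathsf J_y|<m/2$.

When the entries of $x$ outside $\mathsf J_y$ are fixed, every coordinate of $A_y^{1/2}u_y^-$ has degree less than $m/2$ in $x_y$. So \eqref{eq:grig} gives
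\[
\E_x\bigl[D(x_y)\,(u_y^-)^\top A_yu_y^-\bigr]\ge0.
\]
Moreover, $u^\top A_yu-(u_y^-)^\top A_yu_y^-=(u_y^+)^\top A_y(u+u_y^-)$ and $\E_x\lVert u_y^-\rVert^2\le1$. Using $|D|\le\sqrt m$, \eqref{eq:normal} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:lower}
\E_x[u^\top Gu]\ge-2rm\bigl(\E_y\E_x\lVert u_y^+\rVert^2\bigr)^{1/2}.
\end{equation}

For a fixed $\mathsf S$ with $|\mathsf S|\le km$, the variable $Z=|\mathsf S\cap\mathsf J_y|$ is a sum of independent indicators, with $\E Z\le km/q=m/510$. Thus $\E\,256^Z\le\exp(255\,\E Z)\le\exp(m/2)$. By Markov's inequality, $Z\ge m/2$ has probability at most $\exp(m/2)\,16^{-m}\le8^{-m}$. Parseval's identity now gives $\E_y\E_x\lVert u_y^+\rVert^2\le8^{-m}$.

Together with \eqref{eq:witness} and \eqref{eq:lower}, this yields
\[
\frac1{16m^{3/2}}=\frac\epsilon4<2rm\,8^{-m/2}\le2m\,2^{-m/2},
\]
which is false for large $m$.
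\end{proof}

The cut polytope of the complete graph on $d+1$ vertices is affinely isomorphic to $\COR(d)$ \cite{DS}. A travelling salesman polytope on $O(d^2)$ cities has a face that projects onto $\COR(d)$ \cite{FMPTW}. Faces and affine images of a polytope have lifts over the same cone as the polytope itself. As the rank is the least barrier parameter \cite{GT}, we obtain the following.

\begin{corollary}
If the cut polytope on $N$ vertices has a lift over a homogeneous convex cone, of any dimension, then every logarithmically homogeneous self-concordant barrier for that cone has parameter $2^{\Omega(N^{4/11})}$. The same holds for the travelling salesman polytope on $N$ cities, with the bound $2^{\Omega(N^{2/11})}$.
\end{corollary}

We do not claim that the exponent $4/11$ is sharp; the trivial upper bound is $\hr(\COR(d))\le2^d$. We also do not know whether three-dimensional polytopes have bounded homogeneous rank.

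\end{document}
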